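\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\fP}{\mathfrak{P}}
\newcommand{\co}{\mathrm{co}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KLH}[2]{\mathrm{KL}_h\left(#1\,\|\,#2\right)}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\allowdisplaybreaks

\title{Sharp Risk Bounds for Mixture Density Estimation under Arbitrary
Covering Numbers via the $h$-Lifted Kullback--Leibler Divergence}
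\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of a density from $n$ observations by a mixture of $k$ densities from a given class. \citet{CNN} bounded the excess risk of the maximum $h$-lifted likelihood estimator ($h$-MLLE) by $\mathcal{O}(1/k+1/\sqrt n)$ when the class has a finite entropy integral. We determine the best bound that covering numbers can provide. To every covering number function we attach two explicit sequences, $\alpha_k$ and $\rho_n$. We prove that the $h$-MLLE has excess risk $\mathcal{O}(\alpha_k+\rho_n)$, and that no $k$-component estimator does better in the worst case. No regularity or integrability of the covering numbers is needed, and the target density is arbitrary. Under the earlier hypotheses the bound is always $o(1/k)+o(1/\sqrt n)$. For Lipschitz families with $d$ parameters it is $\mathcal{O}(k^{-1-2/d}+n^{-(d+2)/(2d+2)})$. The results carry over to ordinary maximum likelihood with bounded density ratios, and the same rates are attained by a concave program followed by a deterministic merging of components.
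\end{abstract}

\section{Introduction}\label{sec:intro}
Let $(\mathcal{X},\mathfrak{F},\mu)$ be a $\sigma$-finite measure space, write $[n]=\{1,\dots,n\}$, and let $(X_i)_{i\in[n]}$ be independent observations with a common unknown density $f$. Given a class $\cP=\{\varphi(\cdot;\theta)\mid\theta\in\Theta\}$ of component densities, we wish to estimate $f$ by an element of
\[
\cC_k=\co_k(\cP)=\Big\{\sum_{j=1}^k\pi_j\varphi_j\ \Big|\ \varphi_j\in\cP,\ \pi_j\ge0,\ \sum_{j=1}^k\pi_j=1\Big\},
\]
and to do almost as well as the best element of $\cC=\co(\cP)=\bigcup_k\cC_k$. Estimators are taken to be measurable. So that suprema are measurable, we assume that $\cP$ has a countable subclass such that each member of $\cP$ is the pointwise limit of a sequence from the subclass. This holds if $\Theta\subset\R^d$ and each $\varphi(x;\cdot)$ is continuous.

Fix a density $h>0$. \citet{CNN} introduced the $h$-lifted Kullback--Leibler (KL) divergence
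\[
\KLH{f}{g}=\int(f+h)\log\frac{f+h}{g+h}\dd\mu,
\]
which remains well behaved where $f$ or $g$ vanishes. With an independent sample $(Y_i)_{i\in[n]}$ simulated from $h$, their maximum $h$-lifted likelihood estimator ($h$-MLLE) $f_{k,n}$ is a maximizer over $\cC_k$ of
\[
L_{h,n}(g)=\frac1n\sum_{i=1}^n\big[\log\{g(X_i)+h(X_i)\}+\log\{g(Y_i)+h(Y_i)\}\big].
\]
We assess a density $g$ by its excess loss
\[
\cE_f(g)=\sup_{g'\in\cC}\int(f+h)\log\frac{g'+h}{g+h}\dd\mu .
\]
This is $\KLH{f}{g}-\inf_{g'\in\cC}\KLH{f}{g'}$ whenever the divergences are finite. For the classes considered below, it is unchanged if $\cC$ is replaced by its closure in $L_1(\mu)$.

\subsection{Risk bounds for mixture density estimation}
For the usual KL divergence and densities bounded away from zero, \citet{LB} obtained an excess risk of order $1/k+k\log(n)/n$, and \citet{RPM} obtained $1/k+1/\sqrt n$. Lifting removes the positivity requirement. If $\mathcal{X}$ is compact, $0<a\le h\le b$, and $f$ and the components are bounded by $c$, then Theorem~5 of \citet{CNN} states that
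\begin{equation}\label{eq:old}
\E\,\cE_f(f_{k,n})\le\frac{u_1}{k+2}+\frac{u_2}{\sqrt n}\int_0^c\log^{1/2}N(\cP,\eps/2,\|\cdot\|_\infty)\dd\eps+\frac{u_3}{\sqrt n}.
\end{equation}
Here $N(\cP,\eps,\|\cdot\|_\infty)$ is the covering number, and the constants grow polynomially in $b$, $c$ and $1/a$. In \eqref{eq:old}, the size of $\cP$ has no effect on either rate as long as the integral converges, and the bound is void when it diverges.

\subsection{Main contributions}
Let $N(\eps)$ bound the $\eps$-covering numbers of $\cP/h=\{\varphi/h\mid\varphi\in\cP\}$, and let $e_i=\inf\{\eps>0\mid N(\eps)\le i\}$. Put
\begin{equation}\label{eq:rates}
\alpha_k=\sum_{j=k}^\infty\Big(\sum_{i=1}^j\frac1{e_i}\Big)^{-2},\qquad
\rho_n=\min_{m\in\N}\bigg[\frac mn+\int_0^\infty\min\bigg\{1,\sqrt{\frac1n\log_+\frac{N(\eps)}m}\bigg\}\dd\eps\bigg].
\end{equation}
Our aim is to show that $\alpha_k+\rho_n$ is the exact order of the worst-case excess risk, for every $N$.
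\begin{enumerate}
\item If the components satisfy $\varphi\le Bh$, then for every target $f$ and a universal constant $C$,
\[
\E\,\cE_f(f_{k,n})\le8\alpha_k+C\{2+\log(1+B)\}^2\rho_n
\]
(Theorem~\ref{thm:upper}). Whenever \eqref{eq:old} applies, this improves its rates in both $k$ and $n$. It also covers divergent entropy integrals, non-compact $\mathcal{X}$, and unbounded $f$ and $h$.
\item For every $N$, every $k$, and every $n\ge e_1^{-2}$, there is a component class for which all $k$-component estimators have worst-case excess risk at least of order $\alpha_k+\rho_n$ (Theorem~\ref{thm:lower} and Corollary~\ref{cor:minimax}). The term $\rho_n$ is unavoidable even for estimators that are not mixtures.
\item The same rates hold for the ordinary maximum likelihood estimator (MLE) under bounded density ratios (Corollary~\ref{cor:mle}), and for an estimator that needs no non-convex optimization (Section~\ref{sec:algorithm}).
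\end{enumerate}

\subsection{Relevant literature}
Rates faster than $1/\sqrt n$ over convex hulls are known in related problems, for particular growth laws of the covering numbers. The entropy bound of \citet{BP} underlies the Hellinger rates of \citet{vdG} for the MLE over all mixtures, and \citet{Pat} treats misspecified convex models. The closest antecedent of $\rho_n$ is due to \citet{BKP}. They bound the Gaussian continuity modulus of a convex hull by separating off the span of a net, and derive the rates $n^{-(d+2)/(2d+2)}$ and $n^{-1/2}(\log n)^{1/2-1/p}$ of Table~\ref{tab:rates} for noiseless function learning. Combined with Dudley's inequality, their general bound involves $\log N(\eps)$ where \eqref{eq:rates} has $\log_+\{N(\eps)/m\}$, and they note that it loses a logarithm for polynomial covering numbers. The rate $n^{-1/p}$ for very large classes appears in the work of \citet{RST} on misspecified regression. These individual exponents are therefore not new. Our contribution is a single bound for $k$-component likelihood estimators, together with a matching lower bound for every $N$.

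For a class of $M$ components, the optimal rates of convex aggregation in regression are due to \citet{Tsy}, and \citet{Lec} showed that empirical risk minimization attains them. For the MLE with bounded density ratios, \citet{DS} proved the rate $\sqrt{\log(M)/n}$, and the rate $M\log(M)/n$ under a condition on the Gram matrix, as well as sparsity bounds and lower bounds. Our bounds close the logarithmic gaps in these two rates and need no Gram condition. \citet{CLMQZ} obtain optimal rates for well-specified finite classes without any ratio bound, using a different estimator. Our results do not cover that unbounded setting.

On the approximation side, \citet{Mak} sharpened Maurey's sampling argument \citep{Pis} by stratification, which gives a squared error of order $e_k^2/k$ with $2k$ terms in a Hilbert space. Expressions of the form $\sup_J(J-k)(\sum_{i\le J}1/e_i)^{-2}$ describe the best $k$-term approximation from weighted \emph{orthogonal} systems \citep{Ste,Shy}. We use such a system for our lower bound in $k$, and show that no class with the same covering numbers is worse, up to a constant.

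Our proofs borrow several further ideas. The random transfer of weight between two components is the step of pivotal sampling \citep{DT,GLS}. Symmetrization with a quadratic offset comes from \citet{LRS}. Trading the variance of a randomly discretized mixture against its description length follows \citet{BHLL}; see also \citet{Lec}. Sums of scaled orthonormal sets were used by \citet{Gao} to bound the entropy of convex hulls from below.

\subsection{Organization of paper}
Section~\ref{sec:profiles} introduces covering profiles, and Section~\ref{sec:main} states the upper and lower bounds. Section~\ref{sec:examples} describes the merging algorithm and evaluates the rates in examples. The main proofs are in Appendix~\ref{app:main}, the remaining calculations are in Appendix~\ref{app:aux}, and the standard results that we quote are in Appendix~\ref{app:tech}.

\section{Covering profiles and their properties}\label{sec:profiles}
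\begin{definition}[Covering profile]
A \emph{profile} is a non-increasing function $N:(0,\infty)\to\N$ that equals $1$ for all large arguments. A class of functions \emph{obeys} $N$ if, for each $\eps>0$ and each finitely supported probability measure $Q$, it is covered by $N(\eps)$ closed $L_2(Q)$-balls of radius $\eps$, with arbitrary centres. We write $\fP(N,B)$ for the collection of component classes $\cP$ such that $\cP/h$ obeys $N$ and $\varphi\le Bh$ for all $\varphi\in\cP$.
\end{definition}

Covers in the supremum norm are sufficient for this purpose. Given a profile, we define $e_i$, $\alpha_k$ and $\rho_n$ as in Section~\ref{sec:intro}, with $1/0=\infty$, $1/\infty=0$ and $\log_+=\max\{\log,0\}$. We abbreviate
\[
S_j=\sum_{i=1}^j\frac1{e_i},\qquad I_n(m)=\int_0^\infty\min\bigg\{1,\sqrt{\frac1n\log_+\frac{N(\eps)}m}\bigg\}\dd\eps .
\]
The sequence $(e_i)$ decreases to zero. By the pigeonhole principle, a class that obeys $N$ has the following property, for every $i$ and every finitely supported $Q$:
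\begin{equation}\label{eq:pigeon}
\text{among any $i+1$ of its members, two are within $2e_i$ of each other in $L_2(Q)$.}
\end{equation}

\begin{proposition}\label{prop:basic}
For every profile, $\rho_n\to0$ and
\[
\frac{e_{2k}^2}{2k}\le\alpha_k\le\frac{8e_{\lceil k/2\rceil}^2}{k}=o(1/k).
\]
Moreover, $\rho_n\le n^{-1}+n^{-1/2}\int_0^\infty\log^{1/2}N(\eps)\dd\eps$, and $\rho_n=o(1/\sqrt n)$ if this integral is finite.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:basic}.
\end{proof}

\begin{remark}
Under the hypotheses of \eqref{eq:old}, we have $\cP\in\fP(N,c/a)$, where $N(\eps)=N(\cP,a\eps,\|\cdot\|_\infty)$ for $\eps<c/(2a)$ and $N(\eps)=1$ otherwise. Theorem~\ref{thm:upper} and Proposition~\ref{prop:basic} then recover a bound of the form \eqref{eq:old}, and improve it to $o(1/k)+o(1/\sqrt n)$, uniformly in $f$.
\end{remark}

\section{Main results}\label{sec:main}
Throughout, $C$ and $c_0$ denote positive universal constants, whose values may differ between occurrences, and $\Lambda=2+\log(1+B)$.

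\begin{theorem}\label{thm:upper}
Let $\cP\in\fP(N,B)$ and let $f$ be any density. For all $k,n\in\N$, every $h$-MLLE satisfies
\[
\E\,\cE_f(f_{k,n})\le8\alpha_k+C\Lambda^2\rho_n .
\]
For each $t>0$, with probability at least $1-\ee^{-t}$,
\[
\cE_f(f_{k,n})\le8\alpha_k+C\Lambda^2\rho_n+\frac{100\Lambda t}n .
\]
More generally, if an estimator $\hat f\in\cC$ satisfies $L_{h,n}(\hat f)\ge\sup_{\cC}L_{h,n}-\eta$ for a constant $\eta\ge0$, then both bounds hold for $\hat f$ with $2\eta$ in place of $8\alpha_k$.
\end{theorem}

\begin{theorem}\label{thm:lower}
Suppose that the measure $h\dd\mu$ has no atoms, and let $N$ be any profile with $e_1\le1$.
\begin{enumerate}
\item[(i)] For each $k\in\N$, there are a finite class $\cP\in\fP(N,2)$ and a target $f\in\cC$ such that $\cE_f(g)\ge\alpha_k/192$ for all $g\in\cC_k$.
\item[(ii)] For each $n$ with $ne_1^2\ge1$, there is a finite class $\cP\in\fP(N,2)$ such that $\sup_f\E\,\cE_f(\hat f)\ge c_0\rho_n$ for every density estimator $\hat f$. The estimator may be randomized and need not belong to $\cC$.
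\end{enumerate}
In both parts, $\cP/h$ obeys $N$ even in the supremum norm, and targets with $h/2\le f\le3h/2$ suffice.
\end{theorem}

\begin{corollary}\label{cor:minimax}
Suppose that $h\dd\mu$ has no atoms and $B\ge2$. For every profile $N$ and all $k,n\in\N$ with $ne_1^2\ge1$,
\[
\frac{c_0}{\max\{1,e_1^2\}}(\alpha_k+\rho_n)\le\sup_{\cP\in\fP(N,B)}\ \inf_{\hat f}\ \sup_f\E\,\cE_f(\hat f)\le C\Lambda^2(\alpha_k+\rho_n),
\]
where the infimum is over estimators with values in $\cC_k$.
\end{corollary}

One ball of radius $B/2$ always covers $\cP/h$, so we may assume $e_1\le B/2$. The two sides then agree up to a factor that depends on $B$ alone. The condition $ne_1^2\ge1$ only excludes profiles that confine the entire class to a ball of radius less than $1/\sqrt n$.

The next result sharpens Corollary~6 of \citet{CNN}.

\begin{corollary}\label{cor:lip}
Let $\Theta\subset\R^d$ be compact. Suppose that, for all $x\in\mathcal{X}$ and $\theta,\theta'\in\Theta$,
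\[
\varphi(x;\theta)\le Bh(x),\qquad|\varphi(x;\theta)-\varphi(x;\theta')|\le L\,h(x)\|\theta-\theta'\|_1 .
\]
Then, with constants $c_1,c_2$ that depend only on $B$, $L$, $d$ and the diameter of $\Theta$,
\[
\sup_f\E\,\cE_f(f_{k,n})\le c_1k^{-1-2/d}+c_2n^{-(d+2)/(2d+2)} .
\]
If $h\dd\mu$ has no atoms, then for all $k$ and all $n\ge256$ this order is optimal among $k$-component estimators, in the worst case over families with $\Theta\subset[0,1]^d$, $B=2$ and $L=1$. There is also a single Lipschitz family, independent of $k$ and $n$, for which neither exponent can be improved.
\end{corollary}

\begin{corollary}\label{cor:mle}
Suppose that $h_0\le\varphi\le Bh_0$ for all $\varphi\in\cP$, where $h_0$ is a positive measurable function, such as a constant, and that $\cP/h_0$ obeys $N$. For every density $f$, an ordinary MLE $\hat f_{k,n}$ over $\cC_k$ satisfies
\[
\E\sup_{g\in\cC}\int f\log\frac{g}{\hat f_{k,n}}\dd\mu\le4\alpha_k+C\Lambda^2\rho_n .
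\]
If $\mu$ has no atoms, $B\ge3$ and $n^{-1/2}\le e_1\le1$, then for some such $h_0$ and $\cP$, every $k$-component estimator has worst-case excess KL risk at least $c_0(\alpha_k+\rho_n)$.
\end{corollary}

\section{Computation and examples}\label{sec:examples}
\subsection{A merging algorithm}\label{sec:algorithm}
Maximizing $L_{h,n}$ over $\cC_k$ is a non-convex problem. The proof of Theorem~\ref{thm:upper} provides an alternative. Let $Q$ be the empirical measure of the $2n$ points $X_i$ and $Y_i$. Starting from any finite mixture $\sum_j\pi_j\varphi_j$ with positive weights, repeat the following steps until at most $k$ components remain.
\begin{enumerate}
\item Select a pair $i\ne j$ that minimizes $\pi_i\pi_j\|(\varphi_i-\varphi_j)/h\|_{L_2(Q)}^2$.
\item Give the weight $\pi_i+\pi_j$ to one member of the pair and delete the other. Of the two possibilities, keep the one with the larger value of $L_{h,n}$.
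\end{enumerate}
By Lemma~\ref{lem:merge}, the entire run lowers $L_{h,n}$ by at most $4\alpha_k$. It requires no knowledge of $N$, and takes $\mathcal{O}(nM^2+M^3)$ operations from $M$ initial components.

For the starting point, take components whose ratios to $h$ form a $1/n$-net of $\cP/h$ in the supremum norm. In the setting of Corollary~\ref{cor:lip}, $M=\mathcal{O}(n^d)$ components suffice. Maximize $L_{h,n}$ over their weights to accuracy $1/n$, which is a concave problem. Since the logarithm is $1$-Lipschitz on $[1,\infty)$, restricting to the net costs at most $2/n$. The output therefore satisfies Theorem~\ref{thm:upper} with $\eta=4\alpha_k+3/n$. As $\rho_n\ge1/n$, it has the same guarantee as the $h$-MLLE.

\subsection{Examples}
Table~\ref{tab:rates} evaluates \eqref{eq:rates} for the common growth laws; the calculations are in Appendix~\ref{app:table}. By Corollary~\ref{cor:minimax}, every entry is sharp, including the logarithms. The entropy integral diverges in the last two rows.

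\begin{table}[ht]
\centering
\caption{Orders of $\alpha_k$ and $\rho_n$ for $k,n\ge2$. Each profile equals $1$ for $\eps\ge1$. The implied constants depend only on $d$ or $p$.}\label{tab:rates}
\medskip
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lll}
\hline
$N(\eps)$ for $\eps<1$ & $\alpha_k$ & $\rho_n$\\
\hline
$M$, with $2\le M\le\sqrt n$ & $(1/k-1/M)_+$ & $M/n$\\
$M$, with $M>\sqrt n$ & $(1/k-1/M)_+$ & $\min\{1,\sqrt{\log(\ee M/\sqrt n)/n}\}$\\
$\lceil\eps^{-d}\rceil$ & $k^{-1-2/d}$ & $n^{-(d+2)/(2d+2)}$\\
$\lceil\exp(\eps^{-p})\rceil$, with $0<p<2$ & $k^{-1}(\log k)^{-2/p}$ & $n^{-1/2}(\log n)^{1/2-1/p}$\\
$\lceil\exp(\eps^{-2})\rceil$ & $k^{-1}(\log k)^{-1}$ & $n^{-1/2}\log n$\\
$\lceil\exp(\eps^{-p})\rceil$, with $p>2$ & $k^{-1}(\log k)^{-2/p}$ & $n^{-1/p}$\\
\hline
\end{tabular}
\end{table}

For a concrete case, let $\cP$ consist of the beta densities on $(0,1)$ with parameters in a compact set $\Theta\subset(0,\infty)^2$. These may be unbounded, in which case \eqref{eq:old} does not apply. Let $h$ be a beta density whose parameters $(a_0,b_0)$ are strictly smaller, in each coordinate, than all those in $\Theta$. Then $\varphi(x;\theta)/h(x)$ is a smooth function of $\theta$ times $x^{\theta_1-a_0}(1-x)^{\theta_2-b_0}$. This ratio and its $\theta$-gradient are uniformly bounded on the smallest rectangle containing $\Theta$. Corollary~\ref{cor:lip} thus gives the rate $k^{-2}+n^{-2/3}$ for every target.

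\section{Conclusion}
For components dominated by a fixed multiple of $h$, the worst-case excess risk under a covering profile has order $\alpha_k+\rho_n$, and the $h$-MLLE attains this order without knowing the profile. A better rate therefore requires more information than covering numbers, such as higher smoothness of $\theta\mapsto\varphi(\cdot;\theta)$ or a restriction on $f$. In particular, the targets in Theorem~\ref{thm:lower}(ii) need not belong to $\cC$, and we make no optimality claim for the well-specified problem. Nor do we claim that the factor $\Lambda^2$ is optimal.

\begin{thebibliography}{99}\small
\bibitem[Ball and Pajor(1990)]{BP} K.~Ball and A.~Pajor. The entropy of convex bodies with ``few'' extreme points. \emph{London Math. Soc. Lecture Note Ser.} 158, 25--32, 1990.
\bibitem[Barron et al.(2008)]{BHLL} A.~R. Barron, C.~Huang, J.~Q. Li, and X.~Luo. The MDL principle, penalized likelihoods, and statistical risk. In \emph{Festschrift in Honor of Jorma Rissanen}, 2008.
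\bibitem[Boucheron et al.(2013)]{BLM} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem[Bousquet et al.(2002)]{BKP} O.~Bousquet, V.~Koltchinskii, and D.~Panchenko. Some local measures of complexity of convex hulls and generalization bounds. In \emph{COLT}, 2002. arXiv:math/0405340.
\bibitem[Chiu Chong et al.(2024)]{CNN} M.~Chiu Chong, H.~D. Nguyen, and T.~Nguyen. Risk bounds for mixture density estimation on compact domains via the $h$-lifted Kullback--Leibler divergence. \emph{Transactions on Machine Learning Research}, 2024. arXiv:2404.12586.
\bibitem[Compton et al.(2026)]{CLMQZ} S.~Compton, G.~Lugosi, J.~Mourtada, J.~Qian, and N.~Zhivotovskiy. Ratio covers of convex sets and optimal mixture density estimation. arXiv:2602.16142, 2026.
\bibitem[Dalalyan and Sebbar(2018)]{DS} A.~S. Dalalyan and M.~Sebbar. Optimal Kullback--Leibler aggregation in mixture density estimation by maximum likelihood. \emph{Math. Stat. Learn.} 1, 2018. arXiv:1701.05009.
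\bibitem[Deville and Till\'e(1998)]{DT} J.-C. Deville and Y.~Till\'e. Unequal probability sampling without replacement through a splitting method. \emph{Biometrika} 85, 1998.
\bibitem[Gao(2001)]{Gao} F.~Gao. Metric entropy of convex hulls. \emph{Israel J. Math.} 123, 359--364, 2001.
\bibitem[Grafstr\"om et al.(2012)]{GLS} A.~Grafstr\"om, N.~L.~P. Lundstr\"om, and L.~Schelin. Spatially balanced sampling through the pivotal method. \emph{Biometrics} 68, 2012.
\bibitem[Lecu\'e(2013)]{Lec} G.~Lecu\'e. Empirical risk minimization is optimal for the convex aggregation problem. \emph{Bernoulli} 19, 2013.
\bibitem[Li(1999)]{Li} J.~Q. Li. \emph{Estimation of Mixture Models}. PhD thesis, Yale University, 1999.
\bibitem[Li and Barron(1999)]{LB} J.~Q. Li and A.~R. Barron. Mixture density estimation. In \emph{Advances in Neural Information Processing Systems} 12, 1999.
\bibitem[Liang et al.(2015)]{LRS} T.~Liang, A.~Rakhlin, and K.~Sridharan. Learning with square loss: localization through offset Rademacher complexity. In \emph{COLT}, 2015.
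\bibitem[Makovoz(1996)]{Mak} Y.~Makovoz. Random approximants and neural networks. \emph{J. Approx. Theory} 85, 1996.
\bibitem[Patilea(2001)]{Pat} V.~Patilea. Convex models, MLE and misspecification. \emph{Ann. Statist.} 29, 94--123, 2001.
\bibitem[Pisier(1981)]{Pis} G.~Pisier. Remarques sur un r\'esultat non publi\'e de B.~Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique, 1981.
\bibitem[Rakhlin et al.(2005)]{RPM} A.~Rakhlin, D.~Panchenko, and S.~Mukherjee. Risk bounds for mixture density estimation. \emph{ESAIM Probab. Stat.} 9, 220--229, 2005.
\bibitem[Rakhlin et al.(2017)]{RST} A.~Rakhlin, K.~Sridharan, and A.~B. Tsybakov. Empirical entropy, minimax regret and minimax risk. \emph{Bernoulli} 23, 2017.
\bibitem[Shydlich(2009)]{Shy} A.~L. Shydlich. Order equalities for some functionals and their application to the estimation of the best $n$-term approximations and widths. \emph{Ukrainian Math. J.} 61, 2009.
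\bibitem[Stepanets(2001)]{Ste} A.~I. Stepanets. Approximation characteristics of the spaces $S^p_\varphi$ in different metrics. \emph{Ukrainian Math. J.} 53, 2001.
\bibitem[Tsybakov(2003)]{Tsy} A.~B. Tsybakov. Optimal rates of aggregation. In \emph{COLT}, 2003.
\bibitem[van de Geer(1996)]{vdG} S.~van de Geer. Rates of convergence for the maximum likelihood estimator in mixture models. \emph{J. Nonparametr. Stat.} 6, 1996.
\bibitem[Vershynin(2018)]{Ver} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\end{thebibliography}

\appendix
\section{Proofs of main results}\label{app:main}
\subsection{Preliminaries}
We write $Qu=\int u\dd Q$, and $|\cdot|$ for the Euclidean norm. Until the proof of Theorem~\ref{thm:upper}, $\cQ$ is a class of measurable functions with values in $[1,R]$ that obeys $N$ and is separable in the sense of Section~\ref{sec:intro}. The first lemma is the source of $\alpha_k$.

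\begin{lemma}\label{lem:merge}
Let $Q$ be a finitely supported probability measure, and let $q=\sum_{i=1}^{j+1}w_iq_i$ be a convex combination of members of $\cQ$ with positive weights. Let $i\ne i'$ minimize $w_iw_{i'}Q(q_i-q_{i'})^2$. One of the two combinations $\tilde q$ obtained by giving the weight $w_i+w_{i'}$ to $q_i$ or to $q_{i'}$, and deleting the other, satisfies $Q\log\tilde q\ge Q\log q-2S_j^{-2}$. Consequently,
\[
\sup_{q\in\co_k(\cQ)}Q\log q\ge\sup_{q\in\co(\cQ)}Q\log q-2\alpha_k .
\]
\end{lemma}
\begin{proof}
Call the minimum $\delta^2$, and order the weights so that $w_1\le\dots\le w_{j+1}$. For each $l\in[j]$, property \eqref{eq:pigeon} applied to $q_1,\dots,q_{l+1}$ gives $\delta\le2e_lw_{l+1}$. If $e_j=0$, then $\delta=0$. Otherwise, divide by $e_l$ and sum over $l$. In both cases, $\delta\le2/S_j$.

Let $\tilde q=q+w_{i'}(q_i-q_{i'})$ with probability $w_i/(w_i+w_{i'})$, and let $\tilde q=q-w_i(q_i-q_{i'})$ otherwise. Pointwise, $\E\tilde q=q$ and $\E(\tilde q-q)^2=w_iw_{i'}(q_i-q_{i'})^2$. The second derivative of the logarithm is at least $-1$ on $[1,\infty)$, so
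\[
\E\,Q\log\tilde q\ge Q\log q-\delta^2/2\ge Q\log q-2S_j^{-2}.
\]
One of the two outcomes is at least as large as this average. The last assertion follows by iterating until at most $k$ terms remain.
\end{proof}

The next two lemmas are the source of $\rho_n$. Let $\sigma\in\{-1,1\}^\nu$ be uniformly distributed, and let $\Phi(y)=(\phi_i(y_i))_{i\in[\nu]}$, where the differentiable functions $\phi_i:\R\to\R$ satisfy, for some $\gamma\in(0,1/3]$,
\begin{equation}\label{eq:phi}
\gamma/R\le|\phi_i'|\le3\gamma,\qquad\phi_i'\text{ is $1$-Lipschitz}.
\end{equation}
In particular, $(\gamma/R)|y-y'|\le|\Phi(y)-\Phi(y')|\le3\gamma|y-y'|\le|y-y'|$.

\begin{lemma}\label{lem:affine}
If $A\subset\R^\nu$ is an affine subspace of dimension at most $p$, where $p\ge1$, then
\[
\log\E\exp\sup_{t\in\Phi(A)}\{\langle\sigma,t\rangle-2|t|^2\}\le Cp\log(13R).
\]
\end{lemma}
\begin{proof}
Put $V=p\log(13R)\ge1$ and $T_r=\{t\in\Phi(A)\mid|t|\le r\}$, and suppose that $T_r$ is not empty. Its preimage lies in a ball of $A$ of radius $2rR/\gamma$. For $0<\delta\le r$, Lemma~\ref{lem:standard}(a) covers this ball by at most $(13Rr/\delta)^p$ balls of radius $\delta/(3\gamma)$. Their images yield a $\delta$-cover of $T_r$. By Lemma~\ref{lem:standard}(b), a standard Gaussian vector $\xi$ satisfies $\E\sup_{T_r}\langle\xi,t\rangle\le Cr\sqrt V$.

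Realize $\sigma$ as the vector of signs of $\xi$, so that $\sigma=\sqrt{\pi/2}\,\E(\xi\mid\sigma)$. Jensen's inequality and Lemma~\ref{lem:standard}(c) give
\[
\E\exp\sup_{T_r}\langle\sigma,t\rangle\le\E\exp\Big\{\sqrt{\pi/2}\,\sup_{T_r}\langle\xi,t\rangle\Big\}\le\exp\{C_1r\sqrt V+r^2\},
\]
with $C_1$ universal. Now split $\Phi(A)$ into the shells $(j-1)\sqrt V\le|t|\le j\sqrt V$, $j\in\N$. The expectation in the statement is at most
\[
\sum_{j\ge1}\exp\big[V\{C_1j+j^2-2(j-1)^2\}\big]\le\sum_{j\ge1}\ee^{V(C-j)}\le\ee^{CV}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:hull}
Let $T\subset\R^\nu$ be a non-empty set such that, for every $i$, among any $i+1$ of its points two are within $2e_i\sqrt\nu$ of each other. Then, for each $m\in\N$,
\[
\log\E\exp\sup_{y\in\co(T)}\{\langle\sigma,\Phi(y)\rangle-4|\Phi(y)|^2\}\le C\{m\log(13R)+\nu I_\nu(m)\}.
\]
\end{lemma}
\begin{proof}
We replace each $y$ by a random point in one of countably many affine spaces of dimension at most $2m$, and then apply Lemma~\ref{lem:affine} to each space.

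\emph{Step 1: scales.} Let $J=\lfloor\log_2\nu\rfloor$, $M_j=m2^{2^j}$, $d_j=e_{M_j}$, and
\[
D=\sum_{j=0}^Jd_j\sqrt{2^j/\nu}=\int_0^\infty\sum_{j=0}^J\mathbf 1\{\eps<d_j\}\sqrt{2^j/\nu}\dd\eps .
\]
If $j\le J$ and $\eps<d_j$, then $2^j\le\min\{\nu,\log_2(N(\eps)/m)\}$. Summing the geometric series under the integral gives $D\le5I_\nu(m)$. The supremum in the statement never exceeds $\nu/16$, so we may assume that $D\le1$.

\emph{Step 2: chains.} Let $T_j$ be a maximal subset of $T$ whose pairwise distances exceed $2d_j\sqrt\nu$. It has at most $M_j$ points, and a nearest-point map $\Pi_j:T\to T_j$ moves each point by at most $2d_j\sqrt\nu$. Write $y\in\co(T)$ as a convex combination of points of $T$, and apply $\Pi_J,\Pi_{J-1},\dots,\Pi_0$ successively to these points. This produces probability weights $w_j$ on $T_j$ for each $j$. With $y_0=\sum_{t\in T_0}w_0(t)t$ and $\bar y=\sum_{t\in T_J}w_J(t)t$, we have
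\[
\bar y=y_0+\sum_{j=1}^J\sum_{t\in T_j}w_j(t)(t-\Pi_{j-1}t),\qquad|y-\bar y|\le2d_J\sqrt\nu\le3D\sqrt\nu .
\]
Levels $j$ with $d_{j-1}=0$ contribute nothing to the double sum and are omitted from now on.

\emph{Step 3: Poisson sampling.} Let $\lambda_j=d_{j-1}\sqrt{\nu/2^j}$. For an array $\kappa=(\kappa_{j,t})$ of non-negative integers, indexed by the remaining $j\in[J]$ and by $t\in T_j$, define
\[
s(\kappa)=\sum_{j,t}\frac{\kappa_{j,t}}{\lambda_j}(t-\Pi_{j-1}t),\qquad\omega(\kappa)=\sum_{j,t}2^j\kappa_{j,t}.
\]
These maps do not depend on $y$. Since $-\log(1-x)\le2x$ on $[0,1/2]$,
\begin{equation}\label{eq:kraft}
\sum_\kappa\ee^{-\omega(\kappa)}\le\prod_{j\ge1}\big(1-\ee^{-2^j}\big)^{-M_j}\le\exp\Big\{2m\sum_{j\ge1}(2/\ee)^{2^j}\Big\}\le\ee^{2m}.
\end{equation}
Let $K_{j,t}$ be independent Poisson variables with means $\lambda_jw_j(t)$, and put $\tilde y=y_0+s(K)$. Then $\E_K\tilde y=\bar y$, and
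\[
\E_K\omega(K)=\sum_j2^j\lambda_j\le\sqrt2\,\nu D,\qquad
\E_K|\tilde y-y|^2\le\sum_j\frac{4\nu d_{j-1}^2}{\lambda_j}+9\nu D^2\le15\nu D .
\]

\emph{Step 4: comparison.} For fixed $\sigma$, Taylor's formula and \eqref{eq:phi} give
\begin{align*}
\langle\sigma,\Phi(y)\rangle&\le\E_K\langle\sigma,\Phi(\tilde y)\rangle+\sqrt\nu\,|\bar y-y|+\tfrac12\E_K|\tilde y-y|^2,\\
-4|\Phi(y)|^2&\le-2\E_K|\Phi(\tilde y)|^2+4\E_K|\tilde y-y|^2 .
\end{align*}
Let $U_\kappa$ be the supremum in Lemma~\ref{lem:affine} for $A=s(\kappa)+\mathrm{span}(T_0)$, which has dimension at most $2m$. Adding the two inequalities, and adding and subtracting $\E_K\omega(K)$, we obtain
\[
\langle\sigma,\Phi(y)\rangle-4|\Phi(y)|^2\le\sup_\kappa\{U_\kappa-\omega(\kappa)\}+72\nu D .
\]
The right-hand side does not depend on $y$. By Lemma~\ref{lem:affine} and \eqref{eq:kraft}, its exponential has expectation at most
\[
\ee^{72\nu D}\sum_\kappa\ee^{-\omega(\kappa)}\E\,\ee^{U_\kappa}\le\exp\{72\nu D+2m+Cm\log(13R)\}.\qedhere
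\]
\end{proof}

\subsection{Proofs of the upper bounds}
Let $Z_1,\dots,Z_\nu$ be independent, though not necessarily identically distributed. Let $P$ be the average of their laws and $P_\nu$ their empirical measure. The closure of $\co(\cQ)$ in $L_2(P)$ is convex and weakly compact, and $q\mapsto P\log q$ is concave and norm-continuous on it. Hence there is a maximizer $q^*$, and we fix a version with values in $[1,R]$. Set $\ell_q=\log(q^*/q)$. Some sequence in $\co(\cQ)$ converges to $q^*$ $P$-almost everywhere, and $P$ dominates the law of each $Z_i$. Therefore
\begin{equation}\label{eq:star}
P\log q^*=\sup_{q\in\co(\cQ)}P\log q,\qquad P_\nu\log q^*\le\sup_{q\in\co(\cQ)}P_\nu\log q\quad\text{almost surely}.
\end{equation}
Both upper bounds rest on the following uniform inequality.

\begin{theorem}\label{thm:uniform}
Let $\Lambda_R=2+\log R$ and $\Delta=\sup_{q\in\co(\cQ)}(P\ell_q-2P_\nu\ell_q)$. Then
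\[
\log\E\exp\Big\{\frac{\nu\Delta}{100\Lambda_R}\Big\}\le C\Lambda_R\,\nu\rho_\nu .
\]
In particular, $\E\Delta\le C\Lambda_R^2\rho_\nu$, and $\Delta\le C\Lambda_R^2\rho_\nu+100\Lambda_Rt/\nu$ with probability at least $1-\ee^{-t}$.
\end{theorem}
\begin{proof}
Differentiating along the segment from $q^*$ to $q$ gives $P(q/q^*)\le1$, the usual first-order condition for convex models \citep{Li,Pat}. We also have $\ee^{-x}-1+x\ge x^2/(2+|x|)$ for all real $x$. For $x\le0$, this follows from Taylor's formula. For $x\ge0$, it is equivalent to $(2+x)\ee^{-x}-2+x\ge0$, whose left-hand side vanishes at zero and is non-decreasing. Since $|\ell_q|\le\log R$, it follows that
\[
P\ell_q\ge P(\ee^{-\ell_q}-1+\ell_q)\ge P\ell_q^2/\Lambda_R .
\]
Put $G_q=2\ell_q-\ell_q^2/(2\Lambda_R)$ and $\gamma=1/(50\Lambda_R)$. Then $|G_q|\le\frac52|\ell_q|$, and so
\begin{align*}
P\ell_q-2P_\nu\ell_q&\le2(P-P_\nu)\ell_q-\frac{P\ell_q^2}{\Lambda_R}
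=(P-P_\nu)G_q-\frac{(P+P_\nu)\ell_q^2}{2\Lambda_R}\\
&\le(P-P_\nu)G_q-4\gamma(P+P_\nu)G_q^2 .
\end{align*}
Let $t_q=(\gamma G_q(Z_i))_{i\in[\nu]}$, and define $t_q'$ in the same way from an independent copy $(Z_i')$ of the sample. Apply Jensen's inequality to the copy, exchange $Z_i$ and $Z_i'$ whenever $\sigma_i=-1$, and then use the Cauchy--Schwarz inequality. This gives
\begin{align}
\E\,\ee^{\gamma\nu\Delta/2}&\le\E\exp\Big[\tfrac12\sup_q\{\langle\sigma,t_q'-t_q\rangle-4|t_q'|^2-4|t_q|^2\}\Big]\notag\\
&\le\E\exp\sup_q\{\langle\sigma,t_q\rangle-4|t_q|^2\}.\label{eq:sym}
\end{align}

Now condition on the sample. For $y\in[1,R]$, let $l_i(y)=\log\{q^*(Z_i)/y\}$ and $\phi_i=\gamma\{2l_i-l_i^2/(2\Lambda_R)\}$. Then
\[
\phi_i'(y)=-\frac\gamma y\Big\{2-\frac{l_i(y)}{\Lambda_R}\Big\},\qquad
\phi_i''(y)=\frac\gamma{y^2}\Big\{2-\frac{l_i(y)+1}{\Lambda_R}\Big\},
\]
and both expressions in braces lie in $[1,3]$. Extending $\phi_i$ to $\R$ by its tangent lines at $1$ and $R$, we obtain \eqref{eq:phi}. Moreover, $t_q=\Phi((q(Z_i))_i)$. The set $T=\{(q(Z_i))_i\mid q\in\cQ\}$ meets the hypothesis of Lemma~\ref{lem:hull}, by \eqref{eq:pigeon} with $Q=P_\nu$. Apply that lemma in \eqref{eq:sym}, with the $m$ that attains $\rho_\nu$, and note that $\log(13R)\le2\Lambda_R$. This proves the first claim. The other two follow from Jensen's and Markov's inequalities.
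\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $\cQ=1+\cP/h$, $R=1+B$ and $\nu=2n$, and let $(Z_i)$ list the $X_i$ and the $Y_i$. Then $P$ has density $(f+h)/2$. For $g\in\cC$ and $q=1+g/h$,
\[
\cE_f(g)=2P\ell_q,\qquad L_{h,n}(g)=2P_\nu\log q+2P_\nu\log h .
\]
If $L_{h,n}(\hat f)\ge\sup_\cC L_{h,n}-\eta$, then \eqref{eq:star} shows that $\hat q=1+\hat f/h$ satisfies $P_\nu\ell_{\hat q}\le\eta/2$ almost surely. Hence $\cE_f(\hat f)\le2\eta+2\Delta$. Theorem~\ref{thm:uniform} and $\rho_{2n}\le\rho_n$ give the general statement. By Lemma~\ref{lem:merge} with $Q=P_\nu$, the $h$-MLLE qualifies with $\eta=4\alpha_k$.
\end{proof}

\begin{proof}[Proof of the upper bound in Corollary~\ref{cor:mle}]
Take $\cQ=\cP/h_0$, $R=1+B$, $\nu=n$ and $Z_i=X_i$. For $\hat q=\hat f_{k,n}/h_0$, Lemma~\ref{lem:merge} and \eqref{eq:star} give $P_\nu\ell_{\hat q}\le2\alpha_k$. The excess loss is $P\ell_{\hat q}\le4\alpha_k+\Delta$, and Theorem~\ref{thm:uniform} applies.
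\end{proof}

\subsection{Proofs of the lower bounds}
Let $H$ be the probability measure $h\dd\mu$, and let $\|\cdot\|$ be the norm of $L_2(H)$. As $H$ has no atoms, repeated halving produces functions $r_1,r_2,\dots:\mathcal{X}\to\{-1,1\}$ that are orthonormal and have mean zero under $H$. We call them sign functions. We write densities as $f=h(1+v)$ and $g=h(1+u)$, so that $Hv=Hu=0$. Since $N(\eps)=p$ implies $\eps\ge e_p$, a class obeys $N$ in the supremum norm as soon as, for every $p$, it is covered by $p$ balls of radius $e_p$ in that norm.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(i)]
If $e_k=0$, then $\alpha_k=0$ and we take $\cP=\{h\}$. Otherwise, let $J\ge k$ be the largest integer with $S_J\le2S_k$, and put $T=J-k+1$. The increments of $(S_j)$ are non-decreasing and $S_{k+T}>2S_k$. Hence $S_{k+t}\ge(1+t/T)S_k$ for $t\ge T$, and
\begin{equation}\label{eq:alpha}
\alpha_k\le\frac1{S_k^2}\Big\{T+\sum_{t\ge T}\frac{T^2}{(T+t)^2}\Big\}\le\frac{2T}{S_k^2}\le\frac{8T}{S_J^2}.
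\end{equation}
Let $\cP$ consist of $\varphi_0=h$ and $\varphi_i=h(1+e_ir_i)$ for $i\in[J]$. The ball of radius $e_p$ about the constant $1$ contains all but at most $p-1$ members of $\cP/h$, so $\cP\in\fP(N,2)$. Put $w_i=1/(e_iS_J)$, so that $\sum_{i\in[J]}w_i=1$, and take
\[
f=\frac12\varphi_0+\frac12\sum_{i=1}^Jw_i\varphi_i,\qquad\text{that is,}\qquad v=\frac1{2S_J}\sum_{i=1}^Jr_i .
\]
Since $S_J\ge J$, we have $|v|\le1/2$.

Let $g=\sum_{i=0}^J\pi_i\varphi_i$ have at most $k$ positive weights. The coefficient of $r_i$ in $u-v$ is $e_i(\pi_i-w_i/2)$. Its modulus is at least $1/(2S_J)$ if $\pi_i=0$ or $\pi_i\ge w_i$. At least $T$ indices $i\in[J]$ are of one of these two kinds. Indeed, if $\pi_0>0$, then at least $T$ of the weights $\pi_1,\dots,\pi_J$ vanish. If $\pi_0=0$, then at least $T-1$ of them vanish, and $\pi_i\ge w_i>0$ for some $i$ because both sets of weights sum to one. Thus $\|u-v\|^2\ge T/(4S_J^2)$.

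The functions $2+u$ and $2+v$ take values in $[1,3]$, where $x\log x$ has second derivative at least $1/3$. Using $f\in\cC$ and \eqref{eq:alpha}, we conclude that
\[
\cE_f(g)=H\Big\{(2+v)\log\frac{2+v}{2+u}-(v-u)\Big\}\ge\frac{\|u-v\|^2}6\ge\frac{\alpha_k}{192}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(ii)]
We hide a few sign functions in the target at every scale. Their amplitudes are too small for an estimator to identify them, while a mixture that knows them gains at all scales at once.

\emph{Step 1: choice of $m$.} Let $J=\lfloor\log_2n\rfloor$. For $m\in\N$, put $M_j=m2^{2^j-1}$, let $d_j=e_{M_{j+1}-1}$ for $0\le j\le J$, let $d_{J+1}=0$, and define
\[
A(m)=\sum_{j=0}^J(d_j-d_{j+1})\sqrt{2^j/n}.
\]
The integrand of $I_n(2m)$ vanishes for $\eps>d_0=e_{2m-1}$. On $(d_{j+1},d_j]$ it is at most $2\sqrt{2^j/n}$. For $j<J$ this is because $N(\eps)<M_{j+2}$, and for $j=J$ it is because $2^J>n/2$. Hence $I_n(2m)\le2A(m)$.

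We have $A(1)\ge e_1/\sqrt n\ge1/n$, and $A(m)\le1$ for all $m$. So there is a largest $m$ with $A(m)\ge m/n$, which we now fix. It satisfies
\begin{equation}\label{eq:rhom}
\rho_n\le\frac{2(m+1)}n+2A(m+1)\le\frac{8m}n .
\end{equation}

\emph{Step 2: the class.} Let $\zeta=1/480$. For $0\le j\le J$, set
\[
\tau_j=\zeta\sqrt{2^j/n},\qquad\delta_j=\frac{\zeta m}{6nA(m)}(d_j-d_{j+1}),\qquad s_j=\max\{1,\lceil6\delta_j/\tau_j\rceil\},\qquad b_j=2^{2^j}.
\]
Then $\delta_j\le\zeta(d_j-d_{j+1})/6$, and $W=\sum_j\delta_j\tau_j$ equals $\zeta^2m/(6n)$. Since $6\delta_j/\tau_j\le6W/\tau_j^2\le m$, we have $s_j\le m$. Also,
\begin{equation}\label{eq:amp}
\sum_js_j\tau_j\le6\sum_j\delta_j+\sum_j\tau_j\le5\zeta\le1/2 .
\end{equation}
To each pair $(j,l)$ with $l\in[s_j]$, assign $b_j/2$ sign functions, using no function twice. Let $U_{j,l}$ be the set of these functions and their negatives. Choose maps $\iota_j:[m]\to[s_j]$ whose fibres have at most $\lceil m/s_j\rceil\le2m/s_j$ elements, and let
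\[
\cP=\bigcup_{i=1}^m\Big\{h\Big(1+\sum_{j=0}^J\delta_jz_j\Big)\ \Big|\ z_j\in U_{j,\iota_j(i)}\text{ for each }j\Big\}.
\]
The members of $\cP$ are densities bounded by $2h$. We check that $p$ balls of radius $e_p$ cover $\cP/h$ in the supremum norm. If $p<M_1$, the ball of radius $d_0\le e_p$ about $1$ suffices. If $M_j\le p<M_{j+1}$ with $j\in[J]$, discard the terms of level $j$ and above. This leaves at most $mb_0\cdots b_{j-1}=M_j$ centres, with error at most $d_j\le e_p$. If $p\ge M_{J+1}$, then $\cP$ has at most $p$ members. Thus $\cP\in\fP(N,2)$.

\emph{Step 3: a random target and a good mixture.} Draw $z_{j,l}$ uniformly from $U_{j,l}$, independently over $(j,l)$, and let
\[
v=\sum_{j=0}^J\tau_j\sum_{l=1}^{s_j}z_{j,l},\qquad u=\frac1m\sum_{i=1}^m\sum_{j=0}^J\delta_jz_{j,\iota_j(i)} .
\]
By \eqref{eq:amp}, $|v|\le1/2$, and we take $f=h(1+v)$ as the target. By construction, $h(1+u)\in\cC$. Write $\Gamma_v(u)=H\{(2+v)\log(1+u/2)\}$. For any estimator $\hat f=h(1+\hat u)$,
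\begin{equation}\label{eq:gain}
\cE_f(\hat f)\ge\Gamma_v(u)-\Gamma_v(\hat u).
\end{equation}
Orthonormality and the bound on the fibres give $H(uv)=W$ and $\|u\|^2\le\sum_j2\delta_j^2/s_j\le W/3$. As $\log(1+x)\ge x-x^2$ for $x\ge-1/2$,
\begin{equation}\label{eq:oracle}
\Gamma_v(u)\ge\frac12H(uv)-\frac34\|u\|^2\ge\frac W4=\frac{\zeta^2m}{24n}.
\end{equation}

\emph{Step 4: the gain of an estimator.} Expectations now include the random choice of $f$. Let $\bar v$ and $\bar z_{j,l}$ be the posterior means of $v$ and $z_{j,l}$ given $(X_i)_{i\in[n]}$. Auxiliary randomness, including the $Y_i$, does not change the posterior. The map $v\mapsto\Gamma_v(\hat u)$ is affine, and $\Gamma_{\bar v}(\bar v)-\Gamma_{\bar v}(\hat u)$ is an $h$-lifted KL divergence, hence non-negative. Together with $\log(1+x)\le x$, this gives
\begin{equation}\label{eq:bayes}
\E\Gamma_v(\hat u)=\E\Gamma_{\bar v}(\hat u)\le\E\Gamma_{\bar v}(\bar v)\le\frac12\E\|\bar v\|^2=\frac12\sum_{j,l}\tau_j^2\,\E\|\bar z_{j,l}\|^2 .
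\end{equation}

Fix $(j,l)$, and let $\check z$ be the conditional mean of $z_{j,l}$ given the sample and all the other $z_{j',l'}$. By Jensen's inequality, $\E\|\bar z_{j,l}\|^2\le\E\|\check z\|^2$. Condition on the other $z_{j',l'}$ and write $v=v_0+\tau_jz_{j,l}$, where $|v_0|\le1/2$. Let $\E_0$ denote expectation for a sample from $h(1+v_0)$. For $z\in U_{j,l}$, the likelihood ratio
\[
\mathcal L_z=\prod_{i=1}^n\Big\{1+\frac{\tau_jz(X_i)}{1+v_0(X_i)}\Big\}
\]
satisfies $\E_0\mathcal L_z=1$ and $\E_0\mathcal L_z^2\le(1+2\tau_j^2)^n\le\exp(2\zeta^22^j)$. The marginal law of the sample has likelihood ratio $b_j^{-1}\sum_z\mathcal L_z$. Because $\sum_zz=0$, Bayes' formula reads
\[
\check z=\frac{\sum_z(\mathcal L_z-1)z}{\sum_z\mathcal L_z},\qquad\text{where}\qquad\Big\|\sum_z(\mathcal L_z-1)z\Big\|^2\le2\sum_z(\mathcal L_z-1)^2 .
\]
Since $\|\check z\|\le1$, we obtain, conditionally and hence unconditionally,
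\[
\E\|\check z\|^2\le\E\|\check z\|\le\Big[\frac2{b_j}\{\exp(2\zeta^22^j)-1\}\Big]^{1/2}\le2\zeta\,2^{j/2}\exp(-2^j/4).
\]
The middle step uses $\E\|\check z\|=b_j^{-1}\E_0\|\sum_z(\mathcal L_z-1)z\|$ and the Cauchy--Schwarz inequality. The last step uses $\ee^x-1\le x\ee^x$ and $\log2-2\zeta^2\ge1/2$. Substituting in \eqref{eq:bayes} and recalling that $s_j\le m$, we get
\[
\E\Gamma_v(\hat u)\le\frac{\zeta^3m}n\sum_{j\ge0}2^{3j/2}\exp(-2^j/4)\le\frac{10\zeta^3m}n=\frac{\zeta^2m}{48n}.
\]
By \eqref{eq:gain}, \eqref{eq:oracle} and \eqref{eq:rhom}, the excess risk averaged over the targets is at least $\zeta^2m/(48n)\ge\zeta^2\rho_n/384$. The supremum over $f$ is at least this average.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
For the upper bound, take an estimator that maximizes $L_{h,n}$ over $\cC_k$ to within $1/n$. By separability, it can be chosen measurably from a countable set. By Lemma~\ref{lem:merge}, Theorem~\ref{thm:upper} applies with $\eta=4\alpha_k+1/n$.

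For the lower bound, let $s=\max\{1,e_1\}$ and $N'(\eps)=N(s\eps)\le N(\eps)$. This profile has $e_1'=\min\{1,e_1\}$, $\alpha_k'=\alpha_k/s^2$ and $\rho_n'\ge\rho_n/s$. Apply both parts of Theorem~\ref{thm:lower} to $N'$, and keep the class that gives the larger bound.
\end{proof}

\begin{proof}[Proof of the lower bound in Corollary~\ref{cor:mle}]
Let $\cP$ be either class from Theorem~\ref{thm:lower}. The class $(\cP+h)/2$ satisfies the hypotheses of the corollary with $h_0=h/2$ and $B=3$. Its $k$-component mixtures are the densities $(g+h)/2$ with $g\in\co_k(\cP)$, and their excess KL loss for the target $(f+h)/2$ is $\cE_f(g)/2$. A sample from this target is obtained by replacing each $X_i$ with $Y_i$, independently with probability $1/2$. Any estimator for the new problem thus yields a randomized estimator for the old one, and Theorem~\ref{thm:lower} applies.
\end{proof}

\section{Auxiliary proofs}\label{app:aux}
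\subsection{Proof of Proposition~\ref{prop:basic}}\label{app:basic}
For $j\ge k$, the terms with $i\ge\lceil j/2\rceil$ show that $S_j\ge j/(2e_{\lceil k/2\rceil})$. As $\sum_{j\ge k}j^{-2}\le2/k$, the upper bound on $\alpha_k$ follows. For $k\le j<2k$, we have $S_j\le j/e_{2k}$, and $\sum_{j=k}^{2k-1}j^{-2}\ge1/(2k)$ gives the lower bound.

The choice $m=1$ gives the stated bound on $\rho_n$. It also gives $\rho_n\to0$, by dominated convergence on $(0,e_1)$. Finally, for every fixed $m$,
\[
\limsup_{n\to\infty}\sqrt n\,\rho_n\le\int_0^\infty\log_+^{1/2}\{N(\eps)/m\}\dd\eps .
\]
If this integral is finite for $m=1$, then it tends to zero as $m\to\infty$, again by dominated convergence.

\subsection{Derivation of Table~\ref{tab:rates}}\label{app:table}
We use the following elementary fact. If $N=M\ge2$ on $(0,\delta)$ and $N=1$ elsewhere, then
\begin{equation}\label{eq:two}
\alpha_k=\delta^2\sum_{k\le j<M}j^{-2},\qquad\rho_n\ge\frac12\min\Big\{\frac Mn,\frac\delta{\sqrt n}\Big\}.
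\end{equation}
The second bound follows by separating the cases $m>M/2$ and $m\le M/2$. The sum lies between $(1/k-1/M)_+$ and twice that quantity.

\emph{Finite classes.} If $M\le\sqrt n$, use $m=M$ and \eqref{eq:two} with $\delta=1$. If $x=M/\sqrt n>1$, the choice $m=\lceil\sqrt n\rceil$ gives the upper bound. For the lower bound, either $m\ge\sqrt{nx}/2$, so that $m/n\ge\frac12\sqrt{\log(\ee x)/n}$, or else $\log(M/m)\ge\log(2\sqrt x)\ge\frac12\log(\ee x)$.

\emph{Polynomial profiles.} Here $e_i=i^{-1/d}$, and Proposition~\ref{prop:basic} gives $\alpha_k$. The substitution $\eps=m^{-1/d}x$ yields
\[
(2m)^{-1/d}\sqrt{\log2}\le\sqrt n\,I_n(m)\le m^{-1/d}\int_0^1\log^{1/2}(2x^{-d})\dd x .
\]
The terms $m/n$ and $m^{-1/d}/\sqrt n$ balance when $m$ is of order $n^{d/(2d+2)}$.

\emph{Exponential profiles.} Here $e_i=\min\{1,(\log i)^{-1/p}\}$, and Proposition~\ref{prop:basic} again gives $\alpha_k$. Let
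\[
F(x)=\int_0^x\min\{1,n^{-1/2}\eps^{-p/2}\}\dd\eps .
\]
For $m=\lceil n^{1/4}\rceil$, we have $I_n(m)\le\sqrt2F(e_m)$. For every $m\le n$, we have $I_n(m)\ge F((2\log n)^{-1/p})/\sqrt2$, while $m>n$ gives $m/n>1$. Evaluating $F$ at arguments of order $(\log n)^{-1/p}$ gives the three entries. Each of them dominates $n^{-3/4}$.

\subsection{Proof of Corollary~\ref{cor:lip}}
A grid on $\Theta$ shows that $\cP/h$ obeys the profile $\lceil(A/\eps)^d\rceil$, where $A$ depends only on $L$, $d$ and the diameter of $\Theta$. Relative to the third row of Table~\ref{tab:rates}, this multiplies $\alpha_k$ by $A^2$ and $I_n(m)$ by $A$. Theorem~\ref{thm:upper} gives the upper bound.

For the lower bound, apply Theorem~\ref{thm:lower} to the profile in \eqref{eq:two} with $M=l^d$ and $\delta=1/(2l)$, where $l\ge2$ is an integer. Each resulting class has at most $l^d$ members, and $\cP/h$ has diameter at most $1/l$ in the supremum norm. Indexing the members by distinct points of a grid of mesh $1/l$ in $[0,1]^d$ gives $L=1$. Take $l=\lceil(2k)^{1/d}\rceil$ in part (i). In part (ii), take $l=\lceil n^{1/(2d+2)}\rceil$, for which $n\delta^2\ge1$ when $n\ge256$. By \eqref{eq:two}, the two lower bounds have orders $k^{-1-2/d}$ and $n^{-(d+2)/(2d+2)}$.

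It remains to construct a single family. For each $l\ge2$, use the profile in \eqref{eq:two} with $M=2^{ld}$ and $\delta=\delta_l=l^{-2}2^{-l}$. Apply part (i) with $k_l=M/2$ and part (ii) with $n_l=M^2/\delta_l^2$, using different sign functions for every class. The two classes of index $l$ have at most $2M$ members in total, each satisfying $|\varphi/h-1|\le\delta_l$. Index them by points of a grid of mesh $\delta_l/2$ in a cube of side $l^{-2}$. Place these cubes in order along the first axis, with a gap of length $l^{-2}$ after the cube of index $l$, and assign $h$ to their accumulation point. The resulting parameter set is compact, and the union of the classes is Lipschitz with $L=4$ and $B=2$.

Enlarging $\cP$ can only increase $\cE_f(g)$ for a given $g$. Since part (ii) applies to all estimators, it remains valid for the union, and gives a lower bound of $n_l^{-(d+2)/(2d+2)-o(1)}$ at sample size $n_l$. The target in part (i) involves $J=2k_l-1$ sign functions, each with coefficient $\delta_l/(2J)$. Any $k_l$-component mixture from the union omits at least $k_l-1$ of them. As in the proof of part (i), its excess loss is then at least $(k_l-1)\delta_l^2/(24J^2)=k_l^{-1-2/d-o(1)}$. Thus neither exponent can be improved for this family.

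\section{Technical results}\label{app:tech}
The following standard facts are used in Lemma~\ref{lem:affine}.

\begin{lemma}\label{lem:standard}
Let $\xi$ be a standard Gaussian vector in $\R^\nu$.
\begin{enumerate}
\item[(a)] \citep[Cor.~4.2.13]{Ver} A Euclidean ball of radius $r$ in dimension $p$ is covered by at most $(1+2r/\delta)^p$ balls of radius $\delta$.
\item[(b)] \citep[Thm.~8.1.3]{Ver} If a non-empty set $T\subset\R^\nu$ lies in a ball of radius $r$, then
\[
\E\sup_{t\in T}\langle\xi,t\rangle\le C\int_0^r\log^{1/2}N(T,\delta,|\cdot|)\dd\delta .
\]
\item[(c)] \citep[Thm.~5.5]{BLM} If $F:\R^\nu\to\R$ is $r$-Lipschitz, then $\log\E\exp[s\{F(\xi)-\E F(\xi)\}]\le s^2r^2/2$ for all $s\in\R$.
\end{enumerate}
\end{lemma}

\end{document}
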